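# Propensity score weighting for causal inference with small clusters and independent cluster effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score models for clustered data often include an unmeasured cluster effect that is independent of the measured covariates. We ask what this independence achieves when the clusters are small and the outcome model is unrestricted. With a known analytic link and a continuous covariate index, it identifies the average treatment effect from two units per cluster. For the logistic link we find the minimax rate up to constants. With $m$ clusters of fixed size $n\ge2$, the rate is $\{m(\log m)^{n-2}\}^{-\gamma/2}$, where $\gamma\in(0,1)$ is a ratio of elliptic integrals determined by the ranges of the cluster effect and of the index. Each additional unit per cluster therefore multiplies the effective number of clusters by $\log m$. A calibrated weighting estimator attains the rate without knowing the regression coefficients or the distributions of the confounders, and knowing all of them does not improve it. For the probit and complementary log-log links, the minimax error is $\exp\{-\Theta(\log m/\log\log m)\}$. We also give an estimator that attains the logistic exponent without knowing the range of the cluster effect.

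*Keywords:* Calibration; Harmonic Measure; Minimax Rate; Unmeasured Confounder.

## 1 Introduction

Weighting by the inverse propensity score removes confounding by the variables that enter the score (Rosenbaum and Rubin, 1983). In clustered data, one of these variables is often an unobserved feature of the cluster. It is usually represented by a fixed or random intercept in the treatment model (Arpino and Mealli, 2011; Li et al., 2013). When few units are sampled from each cluster, the intercepts cannot be estimated consistently. Moreover, a positive fraction of the clusters contain only treated units or only controls.

Yang (2016) proposed calibrating the weights within every cluster. Her Assumption 3 requires the cluster effect to be independent of the unit-level covariates. Her Theorem 1 states that, together with ignorability and overlap, this makes the average treatment effect nonparametrically identifiable. That statement cannot hold for clusters of bounded size, as Theorem 1 below shows. Its proof divides by the conditional mean of a weighting residual given the cluster effect, and under equal design weights the calibration constraints make this mean zero. The published version (Yang, 2018) states a double robustness property instead. This leaves a question: does the independence assumption have identifying power, and if so, how accurately does it allow the effect to be estimated?

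Existing results for small clusters do not answer it. Conditioning on cluster-level sufficient statistics removes the intercept (Skinner and D'Arrigo, 2011; Arkhangelsky and Imbens, 2024; see also Ben-Michael et al., 2026). It recovers effects only where overlap survives the conditioning. In panel models with unrestricted dependence between covariates and heterogeneity, average effects are typically only partially identified (Chernozhukov et al., 2013; Davezies et al., 2021). Beyhum et al. (2026) obtain a bias that decreases exponentially with the cluster size, but their consistency requires that size to grow.

We answer the question for the mixed effect treatment models with logistic, probit and complementary log-log links, which are the three links in Yang's simulations. We impose overlap and no outcome model. Independence lets us treat the other members of a cluster as measurements of the cluster effect, taken at randomly chosen covariate values. Recovering the inverse propensity score from these measurements is a problem of analytic continuation. For the logistic link we solve it up to constants, including the dependence on the cluster size. For the other two links we show that no polynomial rate is possible. To our knowledge these rates are new.

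Several ingredients come from earlier work. Identification of an independent random effect through covariate variation is familiar; see, for example, Fox et al. (2012). Our weights approximate a treatment bridge function in the sense of proximal inference (Miao et al., 2018; Cui et al., 2024), and we compute them by minimax balancing (Hirshberg and Wager, 2021). The link between two-point lower bounds and optimal estimation goes back to Donoho and Liu (1991). Polyanskiy and Wu (2019) expressed it as convex duality and combined it with complex analysis for discrete mixtures, and their work is the closest to ours in method. Power laws for analytic continuation are studied by Trefethen (2020) and Grabovsky and Hovsepyan (2020). Our main new step is to describe the functions of the cluster effect that $n-1$ units can estimate without bias, together with the cost in variance (Lemma 4).

Section 2 gives the setup and Section 3 the estimator. Section 4 presents identification and the logistic rate. Sections 5 and 6 treat other links and an unknown range of the cluster effect, and Section 7 concludes. All proofs are in the Appendix.

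## 2 Basic Setup

We consider a self-weighting two-stage sample from a superpopulation, with $m$ independent and identically distributed clusters and $n$ units in each. Cluster $i$ has an unobserved effect $U_i$ with distribution $G$. Unit $j$ has covariates $X_{ij}$, a treatment $A_{ij}\in\{0,1\}$ and potential outcomes $Y_{ij}(0),Y_{ij}(1)$. Given $U_i$, the units are independent and identically distributed. We observe $(X_{ij},A_{ij},Y_{ij})$ with $Y_{ij}=Y_{ij}(A_{ij})$, and the target is $\tau=E\{Y(1)-Y(0)\}$.

**Assumption 1 (Ignorability).** For $a=0,1$, $|Y_{ij}(a)|\le1$ and $Y_{ij}(a)\perp A_{ij}\mid X_{ij},U_i$.

**Assumption 2 (Mixed model with overlap).** The propensity score is
$$\mathrm{pr}(A_{ij}=1\mid X_{ij},U_i)=h(U_i+T_{ij}),\qquad T_{ij}=\beta^{\top}X_{ij},$$
where $h$ is a known, strictly increasing, real-analytic distribution function. The covariates are bounded, $\beta$ lies in a known closed ball, and $U_i\in I=[u_-,u_+]$ with $u_-<u_+$.

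**Assumption 3 (Independence).** $X_{ij}\perp U_i$.

Write $p_u(t,1)=h(u+t)$ and $p_u(t,0)=1-h(u+t)$. For vectors $t$ and $b$, write $p_u(t,b)=\prod_jp_u(t_j,b_j)$. By Assumption 2 there is $\eta>0$ such that $p_u(t,a)\ge2\eta$ for $a=0,1$, all $u\in I$, and all $t$ in the support of the index $T$. The rates require a continuous index.

**Assumption 4 (Continuous index).** The matrix $\mathrm{var}(X)$ is nonsingular. The index has a density $f$ with support $J=[t_-,t_+]$, and for some integer $\kappa\ge0$ and positive constants $c,C$,
$$c\{(t-t_-)(t_+-t)\}^{\kappa}\le f(t)\le C\qquad(t\in J).$$

The density may thus vanish at the endpoints, as it does for a linear combination of independent uniform covariates.

Our benchmark is
$$\mathcal R_{m,n}=\inf_{\tilde\tau}\ \sup\ \{E(\tilde\tau-\tau)^2\}^{1/2}.$$
The supremum is over the outcome distributions allowed by Assumption 1. The coefficient $\beta$, the distribution of $X$ and the distribution $G$ are held fixed, so $\tilde\tau$ may use all three.

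## 3 Methodology

Call units $2,\dots,n$ the *peers* of unit 1. Put $k=n-1$, and let $T_{i,-1}$ and $A_{i,-1}$ collect their indices and treatments. For a function $W$ on $J^k\times\{0,1\}^k$, define
$$\|W\|^2=\sum_bE\{W(T_{i,-1},b)^2\},\qquad \mathcal KW(u)=\sum_bE\{W(T_{i,-1},b)\,p_u(T_{i,-1},b)\}.$$
We consider only functions with $\|W\|<\infty$. By Assumption 3, $\mathcal KW(u)=E\{W(T_{i,-1},A_{i,-1})\mid U_i=u\}$.

Suppose unit 1 has index $s$ and treatment $a$. Its infeasible weight $1/p_{U_i}(s,a)$ could be replaced by $W(T_{i,-1},A_{i,-1})$ without bias if
$$\mathcal KW(u)=1/p_u(s,a)\qquad(u\in I).\tag{1}$$
In general (1) has no solution, so we calibrate to a sample version of it approximately.

Let $S$ be a set of clusters, and let $\alpha_i(b)$ be the weight given to unit 1 of cluster $i$ if its peers have treatments $b$. For a coefficient vector $\beta'$ with indices $T'_{ij}=\beta'^{\top}X_{ij}$, the calibration residual is
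$$\Delta_{a,x}(u;\alpha,\beta')=\frac1{|S|}\sum_{i\in S}\sum_b\alpha_i(b)\,p_u(T'_{i,-1},b)-\frac1{p_u(\beta'^{\top}x,a)}.$$
Yang (2016) imposes a constraint for each cluster. Here the constraints are indexed by the possible values of the cluster effect, and each of them pools all clusters in $S$.

### 3.1 Computation

Let $u_l=(u_-+u_+)/2+\{(u_+-u_-)/2\}\cos(\pi l/K)$ for $l=0,\dots,K$. We take $K\ge K_0\log m$ for a sufficiently large constant $K_0$.

**Step 0.** Let $S$ consist of the first $\lceil m/2\rceil$ clusters. If $\beta$ is known, set $\hat\beta=\beta$. Otherwise, for the logistic link, use the identity (Chamberlain, 1980)
$$\mathrm{pr}(A_{i1}=1\mid A_{i1}\ne A_{i2},X_{i1},X_{i2})=h\{\beta^{\top}(X_{i1}-X_{i2})\}.\tag{2}$$
Let $\hat\beta$ maximize this conditional likelihood over the known ball, using the clusters outside $S$.

**Step 1.** For given $(a,x)$, let $\{\hat\alpha_i(b;a,x)\}$ minimize the strictly convex function
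$$\max_{0\le l\le K}\Delta_{a,x}(u_l;\alpha,\hat\beta)^2+\frac1{|S|^2}\sum_{i\in S}\sum_b\alpha_i(b)^2.\tag{3}$$

**Step 2.** Compute
$$\hat\tau=\frac1{|S|}\sum_{i\in S}(2A_{i1}-1)\,\hat\alpha_i(A_{i,-1};A_{i1},X_{i1})\,Y_{i1}.$$

**Remark 1.** Problem (3) is a quadratic program that needs only $O(\log m)$ constraints and is always feasible. It uses no outcomes, and it retains clusters in which all units have the same treatment. The weights may be negative. Averaging $\hat\tau$ over the choice of $S$ and of unit 1 cannot increase its mean squared error.

## 4 Main results

We first determine when independence identifies the effect.

**Theorem 1.** *(i) Under Assumptions 1–3, fix a known $\beta$ and the distribution of $X$. Then $\tau$ is identified, over all $G$ and all outcome distributions, if and only if $n\ge2$ and $T$ has infinite support. For the logistic link with $\mathrm{var}(X)$ nonsingular, $\beta$ need not be known.*

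*(ii) Without Assumption 3, identification fails for every $n$, even for the logistic link with known $\beta$ under Assumptions 1, 2 and 4.*

Variation in the measured confounders is therefore what makes it possible to adjust for the unmeasured one.

Now let $h(t)=1/(1+e^{-t})$. Put $z_\pm=e^{u_\pm}$, $v_-=e^{-t_+}$, $v_+=e^{-t_-}$ and
$$P(z)=(z-z_-)(z-z_+)(z+v_-)(z+v_+).$$
Define
$$\gamma_1=\frac{\int_0^{z_-}P(z)^{-1/2}dz}{\int_{-v_-}^{z_-}P(z)^{-1/2}dz},\qquad \gamma_0=\frac{\int_{z_+}^{\infty}P(z)^{-1/2}dz}{\int_{-v_-}^{z_-}P(z)^{-1/2}dz},\qquad\gamma=\min(\gamma_0,\gamma_1).\tag{4}$$

**Theorem 2.** *Suppose Assumptions 1–4 hold with the logistic link. Then $0<\gamma<1$, and the following hold as $m\to\infty$.*

*(i) For fixed $n\ge2$, uniformly over $G$ and the outcome distribution,*
$$\{E(\hat\tau-\tau)^2\}^{1/2}\le C\{m(\log m)^{n-2}\}^{-\gamma/2}.$$

*(ii) If $G$ has a density bounded away from zero on $I$, then for fixed $n\ge2$,*
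$$\mathcal R_{m,n}\asymp\{m(\log m)^{n-2}\}^{-\gamma/2}.$$

*(iii) For such $G$ and any sequence $2\le n=o(\log m)$, $\mathcal R_{m,n}=m^{-\gamma/2+o(1)}$.*

**Remark 2.** In the variable $z=e^u$, the poles of the treatment probabilities fill the segment $[-v_+,-v_-]$. The inverse probabilities of treatment and control have poles at $0$ and $\infty$. Let $\omega$ be the function on the Riemann sphere that equals 0 on $[z_-,z_+]$, equals 1 on $[-v_+,-v_-]$, and is harmonic elsewhere. We show that $\gamma_1=\omega(0)$ and $\gamma_0=\omega(\infty)$. By the maximum principle, $\gamma$ increases when $J$ is enlarged and decreases when $I$ is enlarged.

If $I=J=[-d,d]$, then $\omega(-z)=1-\omega(z)$, so $\gamma=1/2$. With two units per cluster the minimax rate is then exactly $m^{-1/4}$, whatever the value of $d$.

**Remark 3.** The estimator $\hat\tau$ does not use $\beta$, $G$ or the distribution of $X$, whereas the benchmark $\mathcal R_{m,n}$ may use all of them. Even a completely known logistic mixed model therefore permits no $m^{1/2}$-consistent estimator that is uniformly valid over outcome models. Such an estimator requires restrictions on the outcome, such as the linear mixed model considered by Yang (2016).

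## 5 Extension to other link functions

The probit link $h=\Phi$ is close to a rescaled logistic link on the real line, but it has no poles in the complex plane. The complementary log-log link $h(t)=1-\exp(-e^t)$ has none either. This changes the rate.

**Theorem 3.** *Suppose Assumptions 1–4 hold with the probit or complementary log-log link. Let $\beta$ be known, let $n\ge2$ be fixed, and let $G$ have a density bounded away from zero on $I$. There are constants $c,C>0$ such that, for all large $m$,*
$$\exp\Big(-\frac{C\log m}{\log\log m}\Big)\le\mathcal R_{m,n}\le\exp\Big(-\frac{c\log m}{\log\log m}\Big).$$
*The estimator $\hat\tau$ attains the upper bound, uniformly over all $G$ on $I$.*

All three links thus allow consistent estimation, but only the logistic link allows a polynomial rate.

## 6 Extension to an unknown range of the cluster effect

Step 1 requires the interval $I$, and an unnecessarily large interval lowers the exponent in Theorem 2. For the logistic link this input can be removed. Let
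$$Z_i=A_{i1}Y_{i1}(1-A_{i2})e^{T_{i2}-T_{i1}},\qquad\nu(du)=E\{(1-A)Y(1)\mid U=u\}\,G(du).$$
Since $h(t)=e^t\{1-h(t)\}$,
$$E(A_{i2}\mid X_{i2})=\int h(u+T_{i2})\,G(du),\qquad E(Z_i\mid X_{i2})=\int h(u+T_{i2})\,\nu(du).\tag{5}$$
Also $|\nu|\le G$, and $E\{Y(1)\}$ equals $E(AY)$ plus the total mass of $\nu$.

Form $\hat T_{ij}$ and $\hat Z_i$ using $\hat\beta$ from Step 0. Let $(\hat G,\hat\nu)$ minimize
$$\sum_{i\in S}\Big[\Big\{A_{i2}-\int h(u+\hat T_{i2})\,dG'\Big\}^2+\Big\{\hat Z_i-\int h(u+\hat T_{i2})\,d\nu'\Big\}^2\Big]$$
over probability measures $G'$ on $\bar{\mathbb R}=[-\infty,\infty]$ and signed measures with $|\nu'|\le G'$. A minimizer exists by weak compactness. Estimate $E\{Y(1)\}$ by $|S|^{-1}\sum_{i\in S}A_{i1}Y_{i1}+\hat\nu(\bar{\mathbb R})$. Estimate $E\{Y(0)\}$ in the same way after replacing $(A,\hat\beta)$ by $(1-A,-\hat\beta)$. Let $\hat\tau_{\mathrm{ad}}$ be the difference of the two estimates.

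**Theorem 4.** *Under Assumptions 1–4 with the logistic link and $n\ge2$,*
$$\hat\tau_{\mathrm{ad}}-\tau=O_p\{(m/\log m)^{-\gamma/2}\}.$$

The estimator has no smoothing parameter and does not use $I$. The theorem therefore applies with any interval that supports $G$.

## 7 Discussion

Within a mixed model for treatment, independence of the cluster effect from the covariates does identify the average treatment effect in small clusters. The attainable accuracy depends on the link function and on the ranges of the two confounders. Its polynomial order does not depend on a fixed cluster size $n\ge2$. The contrast between Theorems 2 and 3 is also a caution for practice, because the information comes from the exact form of the link.

Our results are asymptotic, and we have not studied finite-sample performance. They do not cover informative sampling within clusters, or Gaussian confounders, which violate strict overlap. We have not determined the constant in Theorem 3, the necessary logarithmic cost of adaptation in Theorem 4, or the exponent when $n$ is proportional to $\log m$.

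## Appendix

Constants $c,C$ may change from line to line and do not depend on $m$. In bounds where $C$ is raised to the power $\pm n$ or $\pm k$, it does not depend on $n$.

Let $Q_l$ be the Chebyshev polynomial of degree $l$. Let $\mathcal E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. We use two results of Bernstein. First, a function holomorphic and bounded by $M$ on $\mathcal E_\rho$ has Chebyshev coefficients bounded by $2M\rho^{-l}$ (Trefethen, 2013, Chapter 8). Second, a trigonometric polynomial $q$ of degree $L$ satisfies $\sup|q'|\le L\sup|q|$. For standard facts on conformal maps and harmonic measure, see Nehari (1952) and Ransford (1995).

## Appendix A. Proof of Theorem 1

*Sufficiency.* Let $\lambda$ be a finite signed measure on $I$ with $\int h(u+T)\lambda(du)=0$ almost surely. The analytic function $t\mapsto\int h(u+t)\lambda(du)$ vanishes on a bounded infinite set, and hence everywhere. Differentiate in $t$ and take Fourier transforms. The transform of $h'$ is nonzero near the origin and that of $\lambda$ is entire, so $\lambda=0$.

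Put $\mu_a(x,u)=E\{Y(a)\mid X=x,U=u\}$ and $\lambda_{a,x}(du)=p_u(\beta^\top x,a)\mu_a(x,u)G(du)$. Then
$$E(1\{A_{i1}=a\}Y_{i1}A_{i2}\mid X_{i1}=x,T_{i2}=t)=\int h(u+t)\lambda_{a,x}(du).$$
The observed distribution thus determines $\lambda_{a,x}$ for almost every $x$. It therefore determines $E\{Y(a)\}=E\int p_u(T,a)^{-1}\lambda_{a,X}(du)$. For the logistic link, (2) identifies $\beta$.

*Necessity of $n\ge2$.* Let $n=1$, let $G$ be uniform on $\{u_-,u_+\}$, and put $\psi(u_\pm)=\pm1$. Consider two models in which $Y(0)=0$ and $Y(1)\in\{-1,1\}$ has conditional mean $\pm\eta\psi(u)/h(u+t)$. Their observed distributions agree because $\int\psi\,dG=0$. Their effects are opposite, and are nonzero because $h$ is strictly increasing.

*Necessity of infinite support.* If $T$ has finite support, the functions $u\mapsto p_u(t,b)$ with $b\in\{0,1\}^n\setminus\{0\}$ span a finite-dimensional space $\mathcal V$. Its elements are analytic and tend to zero as $u\to-\infty$, so none equals 1 on $I$. Hence there is a signed measure $\lambda$ on $I$, of total variation one, that annihilates $\mathcal V$ and has $\lambda(I)\ne0$.

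Take $G=|\lambda|$, $\psi=d\lambda/dG\in\{-1,1\}$, $Y(0)=0$ and $Y(1)=\pm\psi(U)$. Given the covariates and any nonzero treatment vector, $\psi(U)$ has mean zero and so is symmetric. The two models have the same observed distribution, but $\tau=\pm\lambda(I)$.

*Part (ii).* Let $\beta=1$, and let $X$ given $U=u$ have density $(1+e^{u+x})/c(u)$ on $[0,1]$, where $c(u)=1+(e-1)e^u$. The conditional density of $(X,A)$ is $e^{a(u+x)}/c(u)$. The preceding construction applies with $\mathcal V$ spanned by $e^{lu}/c(u)^n$ for $l=1,\dots,n$. ∎

## Appendix B. Three lemmas

Assumptions 1–4 are in force from now on. For a function $\Lambda$ on $I$, define the seminorms
$$D(\Lambda)=\inf_W\Big\{\sup_I|\mathcal KW-\Lambda|+m^{-1/2}\|W\|\Big\},\qquad D_G(\Lambda)=\inf_W\Big\{\int|\mathcal KW-\Lambda|\,dG+m^{-1/2}\|W\|\Big\}.$$

**Lemma 1.** *Let $n\ge2$ be fixed. If $\beta$ is known or the link is logistic, then*
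$$\{E(\hat\tau-\tau)^2\}^{1/2}\le C\Big[m^{-1/2}+\max_a\sup_{s\in J}D\{1/p_\cdot(s,a)\}\Big].$$

*Proof.* We first check that $E|\hat\beta-\beta|^4\le Cm^{-2}$ in the logistic case. On the ball, the Hessian of the average negative conditional log-likelihood dominates a constant times the average of
$$1\{A_{i1}\ne A_{i2}\}(X_{i1}-X_{i2})(X_{i1}-X_{i2})^\top.$$
This bounded matrix has positive definite mean. By Hoeffding's inequality, the criterion is uniformly strongly convex except with probability $Ce^{-cm}$. When it is, $|\hat\beta-\beta|$ is at most a constant times the norm of the score at $\beta$. The score is an average of independent, bounded, centered vectors, which gives the moment bound.

Fix $(a,x)$ and put
$$|\alpha|=|S|^{-1}\Big\{\sum_{i,b}\alpha_i(b)^2\Big\}^{1/2},\qquad M(\alpha,\beta')=\sup_I|\Delta_{a,x}(\cdot\,;\alpha,\beta')|+|\alpha|+m^{-1/2}.$$
By Cauchy–Schwarz, $|S|^{-1}\sum_{i,b}|\alpha_i(b)|\le Cm^{1/2}|\alpha|$. Replacing $\beta$ by $\hat\beta$ thus changes $\Delta_{a,x}$ by at most $C|\hat\beta-\beta|(1+m^{1/2}|\alpha|)$. Hence $M(\alpha,\beta)$ and $M(\alpha,\hat\beta)$ agree within a factor $C(1+m^{1/2}|\hat\beta-\beta|)$.

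For bounded indices, the functions $p_u(t,b)$ and $1/p_u(s,a)$ are holomorphic in $u$ and uniformly bounded on a fixed neighborhood of $I$. They are therefore within $C/m$ on $I$ of polynomials of degree $L\le C\log m$. If $K\ge\pi L$, Bernstein's derivative inequality bounds the supremum of such a polynomial by twice its maximum modulus on the grid. Consequently,
$$\sup_I|\Delta_{a,x}|\le2\max_l|\Delta_{a,x}(u_l)|+Cm^{-1}(1+m^{1/2}|\alpha|).$$
The minimizer of (3) thus minimizes $M(\cdot,\hat\beta)$ up to a constant factor. For every $\alpha^*$, it follows that
$$M(\hat\alpha,\beta)\le C(1+m^{1/2}|\hat\beta-\beta|)^2M(\alpha^*,\beta).$$

Take $\alpha_i^*(b)=W(T_{i,-1},b)$, which is independent of $\hat\beta$. Then $E|\alpha^*|^2=\|W\|^2/|S|$, and $\Delta_{a,x}(u;\alpha^*,\beta)$ has mean $\mathcal KW(u)-1/p_u(\beta^\top x,a)$. Both this residual and its derivative in $u$ have variance at most $C\|W\|^2/m$. Apply $\sup_Ig^2\le C\int_I(g^2+g'^2)$ to the centered residual and minimize over $W$. This gives
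$$E\{M(\hat\alpha,\beta)^2\}\le C\big[m^{-1}+D\{1/p_\cdot(\beta^\top x,a)\}^2\big].\tag{6}$$

Finally, condition on $\hat\beta$ and on all peer covariates. The functions $\hat\alpha_i(b;a,x)$ are then fixed, and the clusters in $S$ remain independent. By Assumption 3, each $(U_i,X_{i1})$ keeps its distribution $G\times P_X$. As an estimator of $E\{Y(a)\}$, the average of $1\{A_{i1}=a\}\hat\alpha_i(A_{i,-1};a,X_{i1})Y_{i1}$ has conditional bias
$$\iint p_u(\beta^\top x,a)\,\mu_a(x,u)\,\Delta_{a,x}\{u;\hat\alpha(\cdot\,;a,x),\beta\}\,G(du)P_X(dx).$$
Its conditional variance is at most $\int|\hat\alpha(\cdot\,;a,x)|^2P_X(dx)$. Integrating (6) over $x$ completes the proof. ∎

**Lemma 2.** *Suppose $G$ has a density. Let $a\in\{0,1\}$, $|\chi|\le1$ and $\Lambda(u)=E\{\chi(T)/p_u(T,a)\}$. Then $\mathcal R_{m,n}\ge C^{-n}D_G(\Lambda)$.*

*Proof.* We may assume $D_G(\Lambda)>0$. Let $\delta=C_1^{-n}m^{-1/2}$, with $C_1\ge1$ chosen below. Let $D'$ be $D_G$ with $\delta$ in place of $m^{-1/2}$. Then
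$$C_1^{-n}D_G\le D'\le\|\cdot\|_{L^1(G)},\qquad D'(\mathcal KW)\le\delta\|W\|.$$
By the Hahn–Banach theorem, some linear functional on $L^1(G)$ is dominated by $D'$ and equals $D'$ at $\Lambda$. It is represented by a function $\psi$ satisfying
$$|\psi|\le1,\qquad\int\psi\Lambda\,dG=D'(\Lambda),\qquad\|q_\psi\|\le\delta,\quad\text{where }q_\psi(t,b)=\int\psi(u)p_u(t,b)\,G(du).$$
Partition $I$ finely. On each cell, replace $\psi$ by a $\{-1,1\}$-valued function with the same $G$-integral. By uniform continuity in $u$, we may thus assume $\psi^2=1$, $\|q_\psi\|\le2\delta$ and $\int\psi\Lambda\,dG\ge D'(\Lambda)/2$.

Consider two models in which $Y(1-a)=0$ and $Y(a)\in\{-1,1\}$ has conditional mean $\pm\eta\psi(u)\chi(t)/p_u(t,a)$. Their effects differ by at least $\eta D'(\Lambda)$. Given $(X,U)$, each of the three possible values $(b,y)$ of $(A,Y)$ has probability
$$2^{-1\{b=a\}}\{p_u(t,b)\pm\eta\psi(u)\chi(t)y\}\ge\eta/2.$$

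Multiply these probabilities over the $n$ units, expand, and integrate over $u$. In the difference between the two models, the surviving terms have an odd number of perturbation factors, indexed by a set $B$. Since $\psi^{|B|}=\psi$, each is bounded in absolute value by
$$2\Big|\int\psi(u)\prod_{j\notin B}p_u(t_j,b_j)\,G(du)\Big|.$$
This integral is obtained by evaluating $q_\psi$ at all units except one member of $B$, and summing over the treatments of the other members of $B$. Its $L^2$ norm over covariates, treatments and outcomes is therefore at most $C^n\delta$.

The $\chi^2$ divergence for one cluster is thus at most $C^{2n}\delta^2$, which is at most $1/m$ for large $C_1$. The Kullback–Leibler divergence for the sample is then at most 1. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) gives $\mathcal R_{m,n}\ge c\eta D'(\Lambda)$. ∎

The next lemma is an integral form of the classical two-constants theorem.

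**Lemma 3.** *Let $\Gamma$ be a nondegenerate compact real interval and $\mathcal Z\subset\mathbb C\setminus\Gamma$ a compact set, both contained in $\{|w|\le r_0\}$. Fix $r_1>r_0$. For $r\ge r_1$ and $w_*\in\mathcal Z$, let $\gamma(r)$ be the harmonic measure at $w_*$ of the circle $|w|=r$ in the domain $\{|w|<r\}\setminus\Gamma$. If $\Psi$ is holomorphic near $\{|w|\le r\}$, then*
$$|\Psi(w_*)|\le C\Big(\int_\Gamma|\Psi|\Big)^{1-\gamma(r)}\Big(\frac1{2\pi}\int_0^{2\pi}|\Psi(re^{i\theta})|\,d\theta\Big)^{\gamma(r)},$$
*where $C$ does not depend on $r$, $w_*$ or $\Psi$.*

*Proof.* Let $\varpi$ be harmonic measure at $w_*$. Subharmonicity gives $\log|\Psi(w_*)|\le\int\log|\Psi|\,d\varpi$.

On the circle, $\varpi$ is dominated by the Poisson measure of the disc, and hence by $C\,d\theta$. On $\Gamma$, it is dominated by the harmonic measure of the complement of $\Gamma$ in the sphere. By Harnack's inequality, the latter is at most a constant times the arcsine law. The arcsine density belongs to $L^{4/3}$, so Hölder's inequality gives $\int_\Gamma|\Psi|^{1/4}d\varpi\le C(\int_\Gamma|\Psi|)^{1/4}$.

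Apply Jensen's inequality on each boundary component, to $|\Psi|$ on the circle and to $|\Psi|^{1/4}$ on $\Gamma$. Normalizing the two parts of $\varpi$ costs a bounded factor, because $x\log x$ is bounded on $(0,1]$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The range of $\mathcal K$

Put $v_0=(v_++v_-)/2$ and $v_1=(v_+-v_-)/2$. Change variables by
$$v=e^{-t}=v_0-v_1\cos\theta\quad(0\le\theta\le\pi),\qquad z=e^u=\frac{v_1}2\Big(w+\frac1w\Big)-v_0.$$
The map $w\mapsto z$ takes the unit disc $\mathbb D$ conformally onto the sphere minus $[-v_+,-v_-]$. The points $z=\infty$ and $z=0$ correspond to $w_0=0$ and some $w_1\in(0,1)$. The interval $I$ corresponds to a segment $\Gamma\subset(0,w_1)$. We have
$$p_u(t,0)=\frac v{z+v}=\frac{2v}{v_1}\,\frac w{1-2w\cos\theta+w^2},\tag{7}$$
and we use the expansions
$$\frac{1-w^2}{1-2w\cos\theta+w^2}=1+2\sum_{l\ge1}w^l\cos l\theta,\qquad\frac{w\sin\theta}{1-2w\cos\theta+w^2}=\sum_{l\ge1}w^l\sin l\theta.\tag{8}$$

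Let $\mathcal H_k$ be the space of power series $g=\sum_lg_lw^l$ with real coefficients and
$$\|g\|_k^2=\sum_{l\ge0}g_l^2\Big/\binom{l+k-1}{k-1}<\infty.$$
This is the Hardy space when $k=1$ and a weighted Bergman space when $k\ge2$.

**Lemma 4.** *(i) For every $W$, the function $(1-w^2)^k\mathcal KW$ extends to an element of $\mathcal H_k$ with norm at most $C^k\|W\|$.*

*(ii) For every $g\in\mathcal H_k$, there is $W$ with $\mathcal KW=(1-w^2)^{\kappa k}g$ for all real $u$ and $\|W\|\le C^k\|g\|_k$.*

*Proof.* First let $k=1$. Since $|dt/d\theta|=v_1\sin\theta/v$, equation (7) gives
$$\mathcal KW=E\{W(T,1)\}+2\int_0^\pi\{W(t,0)-W(t,1)\}f(t)\,\frac{w\sin\theta}{1-2w\cos\theta+w^2}\,d\theta.\tag{9}$$
Because $f$ is bounded, $\{W(t,0)-W(t,1)\}f(t)\sin\theta$ has $L^2(d\theta)$ norm at most $C\|W\|$. The first expansion in (8) and Bessel's inequality give (i).

For (ii), write $H=(1-w^2)^\kappa g=\sum_lH_lw^l$ and $\sigma(\theta)=\operatorname{Im}H(e^{i\theta})=\sum_lH_l\sin l\theta$. Set
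$$W(t,b)=H_0+(1-b)\frac{\sigma(\theta)}{\pi f(t)}.\tag{10}$$
By (9) and the second expansion in (8), $\mathcal KW=H$. Assumption 4 gives $f(t)\ge c\sin^{2\kappa}\theta$, while $|\sigma(\theta)|\le(2\sin\theta)^\kappa|g(e^{i\theta})|$. Hence $\int\sigma^2/f\,dt\le C\|g\|_1^2$, which gives (ii).

For general $k$, the space of functions $W$ is the $k$-fold Hilbert tensor power of the space for one peer. The tensor powers of the two linear maps just constructed have norms at most $C^k$. The space $\mathcal H_1^{\otimes k}$ consists of power series in $k$ variables with square-summable coefficients. Setting all variables equal to $w$ adds up the $\binom{l+k-1}{k-1}$ coefficients of total degree $l$. By Cauchy–Schwarz, this operation is a contraction into $\mathcal H_k$. Dividing $g_l$ equally among those coefficients gives an isometric right inverse.

Finally, $\mathcal K(W_1\otimes\dots\otimes W_k)=\prod_j\mathcal KW_j$. Both assertions follow by linearity and continuity. ∎

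### C.2 The exponent

The Schwarz–Christoffel map $\int P(z)^{-1/2}dz$ takes the upper half-plane onto a rectangle. The segments $[z_-,z_+]$ and $[-v_+,-v_-]$ become opposite sides, at distance $\int_{-v_-}^{z_-}P^{-1/2}$. The normalized distance from the first side is harmonic, and it extends by even reflection across the other two sides. It is therefore the function $\omega$ of Remark 2, and $\gamma_1=\omega(0)$ and $\gamma_0=\omega(\infty)$ lie in $(0,1)$.

From now on, regard $\omega$ as a function of $w$, so that $\omega(w_a)=\gamma_a$. Fix $r_0\in(w_1,1)$. By the maximum principle, for some $\epsilon>0$,
$$\omega(w)\le1-\epsilon\quad(|w|=r_0),\qquad\omega(w)\ge1-\frac{\log|w|}{\log r_0}\quad(r_0\le|w|<1).\tag{11}$$

Let $\varphi$ map $\mathbb D\setminus\Gamma$ conformally onto an annulus $1<|\varphi|<R$, with $\Gamma$ corresponding to the inner circle. Then $|\varphi|=R^\omega$. The map is unique up to rotation, so we may choose it to commute with complex conjugation. Its limits from the two sides of $\Gamma$ are then conjugate numbers of modulus one.

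It follows that $F=(\varphi+\varphi^{-1})/2$ is continuous across $\Gamma$, and hence holomorphic on $\mathbb D$. It maps $\mathbb D\setminus\Gamma$ bijectively onto $\mathcal E_R\setminus[-1,1]$, and $\Gamma$ into $[-1,1]$. By the open mapping theorem it is injective on $\mathbb D$. Its image is simply connected and therefore equals $\mathcal E_R$. Moreover,
$$Q_l\circ F=(\varphi^l+\varphi^{-l})/2,\qquad|Q_l\circ F|\le R^{l\omega}.\tag{12}$$

### C.3 Upper bound

Let $k$ be fixed. We claim that
$$\|Q_l\circ F\|_k\le CR^l(l+1)^{-(k-1)/2}.\tag{13}$$
Let $c_j$ be the Taylor coefficients of $Q_l\circ F$. By (11), (12) and Parseval's identity,
$$\sum_jc_j^2\le R^{2l},\qquad\sum_jc_j^2r_0^{2j}\le R^{2(1-\epsilon)l}.$$
For small $c>0$, the second bound gives $\sum_{j\le cl}c_j^2\le R^{(2-\epsilon)l}$. For $j>cl$, the binomial coefficient in the norm is at least a constant times $(l+1)^{k-1}$. This proves (13).

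We have $1/p_u(s,a)=1+e^{(1-2a)s}z^{1-2a}$ and $D(1)\le Cm^{-1/2}$. It thus suffices to bound $D(z^{1-2a})$.

The function $z^{1-2a}(1-w^2)^{-\kappa k}$ is holomorphic on $\mathbb D$ except for a simple pole at $w_a$. Transfer it to $\mathcal E_R$ by $F$. The pole then lies at a real point of $\partial\mathcal E_\rho$, where $\rho=R^{\gamma_a}<R$. The Chebyshev coefficients $d_l$ of the transferred function are real and satisfy $|d_l|\le C\rho^{-l}$. This follows from (8) for the polar part and from Bernstein's bound for the remainder.

Put $g=\sum_{l\le L}d_l\,Q_l\circ F$, and take $W$ from Lemma 4(ii). By (12), (13) and $R>\rho$,
$$\sup_I|\mathcal KW-z^{1-2a}|\le C\rho^{-L},\qquad\|W\|\le C(R/\rho)^LL^{-(k-1)/2}.$$
Let $N=m(\log m)^{k-1}$ and $L=\lceil\log N/(2\log R)\rceil$. Then $m^{-1/2}R^LL^{-(k-1)/2}$ is bounded, so
$$D(z^{1-2a})\le C\rho^{-L}\le CN^{-\gamma_a/2}.$$
Lemma 1 proves part (i).

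### C.4 Lower bound

Apply Lemma 2 with $\chi=1$, so that $\Lambda=1+E\{e^{(1-2a)T}\}z^{1-2a}$. For any $W$, put
$$\varepsilon=\int|\mathcal KW-\Lambda|\,dG+m^{-1/2}(1+\|W\|)\tag{14}$$
and
$$\Psi(w)=(w-w_a)(1-w^2)^k(\mathcal KW-\Lambda).$$
The function $(w-w_a)\Lambda$ is bounded and holomorphic on $\mathbb D$, and it is nonzero at $w_a$. By Lemma 4(i), $\Psi$ is holomorphic on $\mathbb D$ and $|\Psi(w_a)|\ge C^{-k}$. Since the density of $G$ is bounded below, $\int_\Gamma|\Psi|\le C\varepsilon$.

The quantity $\binom{l+k-1}{k-1}r^{2l}(1-r^2)^{k-1}$ is a binomial probability, and so is at most one. Lemma 4(i) and Parseval's identity therefore give
$$\frac1{2\pi}\int_0^{2\pi}|\Psi(re^{i\theta})|\,d\theta\le C^k(1+\|W\|)(1-r)^{-(k-1)/2}\le C^k\varepsilon\{m(1-r)^{1-k}\}^{1/2}.$$
Apply Lemma 3 at $w_*=w_a$, with $(1+r_0)/2\le r<1$. Since $\gamma_a\ge\gamma(r)\min_{|w|=r}\omega$, (11) gives $\gamma(r)\le\gamma_a+C(1-r)$. Taking the infimum over $W$, we obtain
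$$D_G(\Lambda)+m^{-1/2}\ge C^{-k}\{m(1-r)^{1-k}\}^{-\gamma_a/2-C(1-r)},\tag{15}$$
with constants independent of $k$.

For fixed $k$, take $r=1-1/\log m$. The right side of (15) is at least $cN^{-\gamma_a/2}$, which dominates $m^{-1/2}$ because $\gamma_a<1$. Lemma 2 for $a=0,1$, together with part (i), proves (ii).

For $k=o(\log m)$, fix $r$ close to one. Then (15) and Lemma 2 give $\mathcal R_{m,n}\ge m^{-\gamma/2-C(1-r)-o(1)}$. Letting $r\uparrow1$ gives the lower bound in (iii). The upper bound follows from (i), using only two units in each cluster. ∎

## Appendix D. Proof of Theorem 3

Put $w=u$ for the probit link and $w=e^u$ for the complementary log-log link. Let $\Gamma$ be the image of $I$, and let $\Lambda_s=1/h(u+s)$. In both cases $h(u+t)$ is entire in $w$ and bounded by $Ce^{C|w|^2}$, uniformly in $t\in J$.

*Lower bound.* The function $h(u+s)$ has a zero $w_*$ in a fixed compact set disjoint from $\Gamma$. For the complementary log-log link, take $w_*=0$. For the probit link, take $w_*=\zeta-s$, where $\zeta$ is a zero of $\Phi$, necessarily nonreal. Such a zero exists: otherwise Hadamard's theorem would make $\Phi$ the exponential of a polynomial, which is impossible for a nonconstant function tending to 1 at $+\infty$.

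Define $\varepsilon$ by (14) with $\Lambda=\Lambda_s$, and put $\Psi=1-h(u+s)\mathcal KW$. Then $\Psi(w_*)=1$ and $\int_\Gamma|\Psi|\le C\varepsilon$. On the circle of radius $r=(\log m)^{1/2}$, we have $|\Psi|\le\varepsilon m^C$.

The Green function of the complement of $\Gamma$ with pole at infinity is $\log|w|+O(1)$ for large $|w|$. The maximum principle thus gives $\gamma(r)\le C/\log r$. Lemma 3 yields $1\le C\varepsilon m^{C/\log r}$. Consequently, uniformly in $s\in J$,
$$D_G(\Lambda_s)\ge\varepsilon_m:=\exp(-C\log m/\log\log m).$$

Partition $J$ into $O(1/\varepsilon_m)$ intervals, on each of which $\Lambda_s$ varies by at most $\varepsilon_m/2$ in the supremum norm. One of them has probability at least $c\varepsilon_m$. Let $\chi$ be its indicator. Since $D_G$ is a seminorm dominated by the supremum norm, the function $\Lambda$ of Lemma 2 satisfies $D_G(\Lambda)\ge c\varepsilon_m^2$. This proves the lower bound.

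*Upper bound.* We use one peer. Let $\xi$ be a translated and rescaled copy of the bump function $\exp\{-1/(1-x^2)\}1\{|x|<1\}$. It satisfies the standard bound $\sup|\xi^{(l)}|\le C^{l+1}(l!)^2$.

For the probit link, place its support in the interior of $J$ and set $W_l(t,b)=-b\{e^{t^2/2}\xi^{(l)}(t)\}'/f(t)$. Integration by parts gives
$$\mathcal KW_l=w^l\,\Phi'(w)\int\xi(t)e^{-wt}dt.$$
For the complementary log-log link, place its support in $(e^{t_-},e^{t_+})$ and set $W_l(t,b)=(1-b)e^t\xi^{(l)}(e^t)/f(t)$. Then
$$\mathcal KW_l=w^l\int\xi(y)e^{-wy}dy.$$
In both cases $\mathcal KW_l=w^lB(w)$, with $B$ entire and positive on $\Gamma$, and $\|W_l\|\le C^{l+1}\{(l+1)!\}^2$.

The functions $1/\{B(w)p_u(s,a)\}$ are holomorphic and uniformly bounded on a fixed neighborhood of $\Gamma$. Each is within $Ce^{-cL}$ on $\Gamma$ of its Chebyshev partial sum of degree $L$, whose monomial coefficients are at most $C^L$. Combining the $W_l$ gives
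$$D\{1/p_\cdot(s,a)\}\le Ce^{-cL}+m^{-1/2}C^L\{(L+1)!\}^2.$$
For $L=\lfloor\log m/(8\log\log m)\rfloor$, the second term is at most $m^{-1/4+o(1)}$. Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 4

Put $\delta=(\log m/m)^{1/2}$. Exchanging the treatments replaces $z$ by $1/z$ and interchanges $\gamma_0$ and $\gamma_1$. It therefore suffices to show that $(\hat\nu-\nu)(\bar{\mathbb R})=O_p(\delta^{\gamma_1})$.

*Prediction error.* Let $\|\cdot\|_S$ be the root mean square over $S$. Let $d_i\in\mathbb R^2$ contain the integrals of $h(u+\hat T_{i2})$ against $\hat G-G$ and $\hat\nu-\nu$. Let $\epsilon_i\in\mathbb R^2$ contain the errors of the two regressions in (5). Given $\hat\beta$ and the $X_{i2}$, these errors are bounded, centered and independent across clusters. The least squares inequality gives
$$\|d\|_S^2\le2\langle\epsilon,d\rangle_S+C|\hat\beta-\beta|\,\|d\|_S.$$

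For every $u\in\bar{\mathbb R}$, the function $t\mapsto h(u+t)$ is holomorphic and bounded by one on $|\operatorname{Im}t|<\pi/2$. Each coordinate of $d_i$ is thus within $C/m$ of a polynomial in $\hat T_{i2}$ of degree at most $C\log m$. Let $\Pi$ be the empirical projection onto these polynomials. Then
$$\langle\epsilon,d\rangle_S\le\|\Pi\epsilon\|_S\|d\|_S+C/m,\qquad E\|\Pi\epsilon\|_S^2\le C\delta^2.$$
Hence $\|d\|_S=O_p(\delta)$. Replacing $\hat T_{i2}$ by $T_{i2}$ costs $O_p(m^{-1/2})$, so
$$\Big\|\int h(u+T_{i2})\lambda(du)\Big\|_S=O_p(\delta)\qquad\text{for }\lambda=\hat G-G\text{ and }\lambda=\hat\nu-\nu.\tag{16}$$

*Extrapolation.* Choose an even $L$ with $R^L\asymp1/\delta$. Regard $B=(1-w^2)^\kappa\,Q_L\circ F$ as a function of $u\in\bar{\mathbb R}$. The map $F$ is real on $[0,w_1]$, and $Q_L\ge-1$ on the real line. Together with (12), this gives
$$B\ge-1\text{ on }\bar{\mathbb R},\qquad|B|\le1\text{ on }I,\qquad B(-\infty)\ge cR^{\gamma_1L}\ge c\delta^{-\gamma_1}.$$
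By (10) and (13) with $k=1$, there is a function $q$ with $E\{q(T)^2\}\le C\delta^{-2}$ and
$$B(u)=B(-\infty)-E\{q(T)h(u+T)\}.$$

Let $V(u)$ be the average of $q(T_{i2})h(u+T_{i2})$ over $S$, minus its expectation. Since $V(-\infty)=0$,
$$E\sup_u|V(u)|\le\int E|V'(u)|\,du\le Cm^{-1/2}\delta^{-1}\int\sup_{t\in J}h'(u+t)\,du=O(1).$$
Both measures $\lambda$ in (16) have total variation at most two. By (16) and Cauchy–Schwarz, both satisfy
$$\int B\,d\lambda=B(-\infty)\lambda(\bar{\mathbb R})+O_p(1).\tag{17}$$

The measure $\hat G-G$ has total mass zero, so (17) gives $\int B\,d\hat G=O_p(1)$. Since $|B|\le B+2$, we also have $\int|B|\,d\hat G=O_p(1)$. The constraints $|\hat\nu|\le\hat G$ and $|\nu|\le G$ now give $\int B\,d(\hat\nu-\nu)=O_p(1)$. Applying (17) to $\hat\nu-\nu$ yields
$$(\hat\nu-\nu)(\bar{\mathbb R})=O_p\{1/B(-\infty)\}=O_p(\delta^{\gamma_1}).\qquad∎$$

## References

Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. *Review of Economic Studies* 91. arXiv:1807.02099.

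Arpino, B. and Mealli, F. (2011). The specification of the propensity score in multilevel observational studies. *Computational Statistics & Data Analysis* 55, 1770–1780.

Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies* 47, 225–238.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119, 1348–1359.

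Davezies, L., D'Haultfœuille, X. and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166, 204–212.

Grabovsky, Y. and Hovsepyan, N. (2020). Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36, 035001.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Li, F., Zaslavsky, A. M. and Landrum, M. B. (2013). Propensity score weighting with multilevel data. *Statistics in Medicine* 32, 3373–3387.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

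Nehari, Z. (1952). *Conformal Mapping*. McGraw-Hill.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. *Biometrika* 98, 953–966.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, S. (2016). Propensity score weighting for causal inference with multi-stage clustered data. arXiv:1607.07521.

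Yang, S. (2018). Propensity score weighting for causal inference with clustered data. *Journal of Causal Inference* 6(2).
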